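# Exact Minimax Regret for Online Bidding with a Strict or Relaxed Return on Spend (ROS) Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a value-maximizing bidder who faces $T$ i.i.d. truthful auctions from an unknown distribution, under a return-on-spend constraint (ROSC). Vaze and Sinha showed that meeting the ROSC strictly forces regret $\Omega(T)$, and asked what is possible when a violation $B$ is allowed. We determine the minimax regret together with its leading constant. For $B=0$ it equals $T$ at every horizon. For a constant $B\le 0.1665\ldots$ it is $(e^{-c}+o(1))T$, where $c-\ln(1+c)=B$, whether violation is measured in expectation or on every sample path. For $1\ll B\ll\sqrt T$ it is asymptotic to $0.2024\ldots\,T/B$ if the bound $B$ must hold on every sample path, and to exactly half of this if it must hold with high probability. We also find these constants for $B=\Theta(\sqrt T)$, and the exact exponent $-B^2/(2T)$ for $\sqrt{T\ln T}\ll B\ll T$. No strict feasibility assumption is used.

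## 1. Introduction

An auto-bidder takes part in one auction per time slot. It sees the value of the slot, bids, and then learns its allocation and payment. It wants to collect as much value as possible while paying no more, in total, than the value it collects. This requirement is the ROSC.

Slots that cost less than their value create a surplus, which pays for slots that cost more. The bidder does not know how much surplus is still to come. It must therefore either pass up slots or risk ending in deficit. This paper asks exactly how much value is lost when a deficit of $B$, called the *allowance*, is tolerated.

### 1.1 Prior Work

The closest work is that of Vaze and Sinha [1]. Their main theorem says that an algorithm meeting the ROSC in expectation has regret $\Omega(T)$, with an unspecified constant. When all slots have the same value, they show that regret plus expected violation is $\Omega(\sqrt T)$. They leave open the smallest regret under violation $T^\alpha$, for $0<\alpha<1$.

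On the positive side, Feng, Padmanabhan and Wang [2] build on the dual method of [3] and obtain regret $O(\sqrt T)$ with violation $2\sqrt T\log T$ in truthful auctions. They remove the violation under a strict feasibility assumption. Bounds of order $\widetilde O(\sqrt T)$ on both quantities, with instance-dependent factors, have since been obtained for non-truthful auctions [4], unknown values [5] and general constraints [6]. These works do not determine the minimax regret as a function of $B$.

### 1.2 Related Problems

**Constrained online convex optimization.** Yu, Lee and Lee [7] obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ for stochastic constraints without strict feasibility. Sinha and Vaze [8] trade larger regret for smaller violation, against a benchmark that is feasible in every round. Our benchmark is feasible only on average.

**Replenishable budgets.** In [9], actions can refill a budget, but the bounds rely on a linear initial budget or a guaranteed refill. Neither is available here.

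**Prediction with experts.** Sharp regret trade-offs for two experts appear in [10, 11], and heat-equation potentials give sharp constants in that problem [12]. We borrow this type of potential. The new difficulty is that the range of the dual variable and the variance of the increments are unknown, and the variance depends on the bids.

### 1.3 Our Contributions

- **Strict ROSC.** The minimax regret is exactly $T$, even when all slots have the same value. This sharpens both the $\Omega(T)$ and the $\Omega(\sqrt T)$ regret bounds of [1] (Theorem 3).
- **Constant allowance.** Reducing the regret to $rT$, for $1/2\le r\le1$, asymptotically takes an allowance of exactly $\ln(1/r)-\ln(1+\ln(1/r))$ (Theorem 3). If the mean surplus is known, we find the exact sample-path answer for every constant $B$ (Proposition 4).
- **Growing allowance.** We find the exact leading constant for sample-path and high-probability allowances up to order $\sqrt T$ (Theorem 5), and the exact exponent beyond $\sqrt{T\ln T}$ (Theorem 6). This answers the question of [1] for every $\alpha\in(0,1)$.

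Two constants remain undetermined; see Section 7.

## 2. Problem Formulation

In slot $t=1,\dots,T$, a triple $(v_t,x_t,p_t)$ is drawn i.i.d. from an unknown distribution $\mathcal D$. The value $v_t$ lies in $[0,1]$. The allocation $x_t:[0,\infty)\to[0,1]$ is non-decreasing, with $x_t(0)=0$. The payment takes values in $[0,1]$ and satisfies Myerson's condition
$$p_t(b)=b\,x_t(b)-\int_0^b x_t(s)\,ds.$$
This is the setting of [2] and of the lower bounds in [1].

An algorithm knows $T$ and $B$, and may randomize. It sees $v_t$, bids $b_t$, and then observes only $x_t(b_t)$ and $p_t(b_t)$. Its accrued value, surplus and cumulative constraint violation are
$$w_t=v_tx_t(b_t),\qquad g_t=w_t-p_t(b_t),\qquad \mathrm{CCV}(t)=-\sum_{s\le t}g_s .$$

The benchmark $\mathsf{OPT}$ knows $\mathcal D$ and maximizes expected value subject to $\mathbb E\,\mathrm{CCV}(T)\le0$. Write its value as $T\rho$. The regret of an algorithm is $\sup_{\mathcal D}\big(T\rho-\mathbb E\sum_tw_t\big)$.

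We write $\mathcal R_E(T,B)$, $\mathcal R_S(T,B)$ and $\mathcal R_P(T,B)$ for the infimum of the regret over algorithms that satisfy, for every $\mathcal D$, the corresponding condition:

- **(E)** $\mathbb E\,\mathrm{CCV}(T)\le B$.
- **(S)** $\mathrm{CCV}(T)\le B$ almost surely.
- **(P)** $\mathbb P(\mathrm{CCV}(T)>B)\le1/B$. This is used only when $B\to\infty$.

Clearly $\mathcal R_E\le\mathcal R_S$. The main theorem of [1] is $\mathcal R_E(T,0)=\Omega(T)$.

Our lower bounds use only two kinds of second-price auction. A **free** slot is won by any positive bid, at no cost. A **costly** slot is won if and only if the bid is at least $1$, and then costs $1$. The lower bounds remain valid if the functions $x_t,p_t$ are revealed after each bid. The upper bounds remain valid if $\mathsf{OPT}$ sees all auctions in advance.

Throughout, $Z$ is a standard normal variable.

## 3. WarmUp

*Using price* $\lambda\in(0,\infty]$ means bidding $v_t(1+1/\lambda)$, so price $\infty$ is the truthful bid. Let $w^\lambda$ and $g^\lambda$ be the resulting value and surplus in one slot, with means $W(\lambda)$ and $G(\lambda)$. Put $\epsilon_\lambda=1/(1+\lambda)$, and call $\beta=G(\infty)$ the *mean surplus*. Parts (a) and (b) of the next lemma are essentially from [2].

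**Lemma 1.**

(a) The surplus $g^\lambda$ is non-decreasing in $\lambda$. Also $0\le g^\infty\le1$ and $g^\infty-\epsilon_\lambda\le g^\lambda\le g^\infty$.

(b) For finite $\lambda$, $\ \rho\le W(\lambda)+\lambda G(\lambda)$.

(c) For any finite price $\mu$,
$$\mathbb E(g^\lambda)^2\le\begin{cases}\epsilon_\mu+(1-\epsilon_\mu)G(\lambda)&\text{if }\lambda\ge\mu,\\ \epsilon_\mu+3G(\mu)^+-2G(\lambda)&\text{if }\lambda\le\mu.\end{cases}$$

**Proof.** By Myerson's condition, the bid $a$ maximizes $ax(b)-p(b)$ over $b$. So the truthful bid maximizes $g$, and price $\lambda$ maximizes $w+\lambda g=p+(1+\lambda)g$.

Adding the optimality inequalities of two prices gives monotonicity. Comparison with the zero bid gives $g^\infty\ge0$. Comparison with the truthful bid gives $1+(1+\lambda)g^\lambda\ge(1+\lambda)g^\infty$. This proves (a). Comparing with the bids of $\mathsf{OPT}$ and taking expectations proves (b).

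For $\lambda\ge\mu$, part (c) follows from $(1-g^\lambda)(g^\lambda+\epsilon_\mu)\ge0$. For $\lambda\le\mu$, note that $g^2+2g$ is increasing on $[-1,1]$. Hence $\mathbb E[(g^\lambda)^2+2g^\lambda]\le\mathbb E[(g^\mu)^2+2g^\mu]\le\epsilon_\mu+(3-\epsilon_\mu)G(\mu)$. ∎

The following rule is the wealth update of coin betting [13], and is close to the exponential update of [2].

**Lemma 2.** Fix $M_0>0$ and $0<\gamma\le1/2$. Use price $\lambda_t=\gamma M_{t-1}$, where $M_t=M_{t-1}(1-\gamma g_t)$. Then the regret is at most $M_0$, and for every $t\le T$,
$$\mathrm{CCV}(t)\le\frac1\gamma\ln\Big(1+\frac T{M_0}\Big)+\frac{\gamma}{2(1-\gamma)}\sum_{s\le t}g_s^2 .$$

**Proof.** By Lemma 1(b), the regret is at most $\mathbb E\sum_t\lambda_tg_t=M_0-\mathbb EM_T\le M_0$. By Lemma 1(a), $M_t-M_{t-1}=-\lambda_tg_t\le1$, so $M_t\le M_0+T$. Now take logarithms, and use $\ln(1-a)\ge-a-\frac{a^2}{2(1-\gamma)}$ for $|a|\le\gamma$. ∎

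## 4. Exact Regret under the Strict ROSC and under a Constant Allowance

Let $B_0=\ln2-\ln(1+\ln2)=0.1665\ldots$

**Theorem 3.**

(i) For every $T$, $\ \mathcal R_E(T,0)=\mathcal R_S(T,0)=T$.

(ii) Fix $B>0$, and let $c>0$ solve $c-\ln(1+c)=B$. Then $\liminf_{T\to\infty}\mathcal R_E(T,B)/T\ge e^{-c}$. If $B\le B_0$, then
$$\lim_{T\to\infty}\frac{\mathcal R_E(T,B)}T=\lim_{T\to\infty}\frac{\mathcal R_S(T,B)}T=e^{-c}.$$

The lower bounds use only inputs in which all slots have the same value.

By part (i), no strict algorithm can guarantee any positive fraction of $\mathsf{OPT}$ uniformly over inputs. This is consistent with the positive results of [1, 2] for the strict ROSC, which keep certain parameters of $\mathcal D$ fixed as $T$ grows.

The lower bound, proved in Appendix A, compares an input in which free slots are rare with one that has none. The upper bound, proved in Appendix D, must handle inputs whose surplus arrives only $O(1)$ times, so that $\beta$ cannot be learned. The value bought at each rate of spending can still be learned. A connectedness argument then produces one spending rate that is good for all such values of $\beta$ at once.

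For larger constants, consider the classical storage process [14]. A store starts at level $B$, drains at rate $y$ while non-empty, and receives unit inputs at Poisson rate $S$. Let $I(S,y)$ be the expected fraction of the time interval $[0,1]$ during which it is empty. With $N$ a unit-rate Poisson process, the reflection formula for the store gives
$$y\,I(S,y)=\mathbb E\Big(\sup_{t\le1}(yt-N_{St})-B\Big)^+. \tag{1}$$

**Proposition 4.** Fix $B>0$, and let $\phi(B)=\sup_{y>0}I(y,y)$. Among algorithms that are told $\beta$ and satisfy (S), the minimax regret is $(\phi(B)+o(1))T$. In particular, $\liminf_T\mathcal R_S(T,B)/T\ge\phi(B)$.

The proof is in Appendices B and D.

## 5. Exact Regret under a Growing Allowance

Define
$$\psi(u)=u\,\mathbb E(Z-u)^+,\qquad \kappa(b)=\max_{u>b}\Big(1-\frac{b^2}{u^2}\Big)\psi(u).$$
The function $\kappa$ is positive and continuous on $[0,\infty)$. We have $\kappa(0)=0.1012\ldots$, attained at $u\approx0.612$.

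**Theorem 5.** Along any sequence with $B\to\infty$ and $B=O(\sqrt T)$,
$$\mathcal R_S(T,B)\sim2\kappa\Big(\frac B{\sqrt T}\Big)\frac TB,\qquad \mathcal R_P(T,B)\sim\kappa\Big(\frac B{\sqrt T}\Big)\frac TB .$$
Moreover, $\mathcal R_E=\Theta(T/B)$ and $\mathcal R_E\le(1+o(1))\mathcal R_P$. If $B=o(\sqrt T)$, then eventually $\mathcal R_E\ge0.022\,T/B$.

The factor two comes from the reflection principle. On the hardest input, (S) forces the algorithm to pay for the running maximum of a random walk, while (P) charges only for its endpoint. The lower bounds for (S) and (P) hold even when $\mathcal D$ is known. Thus learning $\mathcal D$ adds nothing to these two minimax regrets, to first order.

**Theorem 6.** If $B=o(T)$ and $B^2/(T\ln T)\to\infty$, then
$$\ln\mathcal R_E(T,B)\sim\ln\mathcal R_S(T,B)\sim-\frac{B^2}{2T}.$$

For the allowances $B=T^\alpha$ asked about in [1], these theorems give the following.

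| Range | $\mathcal R_S(T,T^\alpha)$ | $\mathcal R_E(T,T^\alpha)$ |
|---|---|---|
| $0<\alpha<\frac12$ | $(0.2024\ldots+o(1))\,T^{1-\alpha}$ | $\Theta(T^{1-\alpha})$ |
| $\alpha=\frac12$ | $(2\kappa(1)+o(1))\sqrt T$ | $\Theta(\sqrt T)$ |
| $\frac12<\alpha<1$ | $\exp\big(-(\frac12+o(1))T^{2\alpha-1}\big)$ | $\exp\big(-(\frac12+o(1))T^{2\alpha-1}\big)$ |

Appendix B proves Theorem 6 and the lower bounds of Theorem 5. We next describe the algorithm behind the upper bounds of Theorem 5.

## 6. Algorithm with Asymptotically Optimal Regret

Fix $\eta\in(0,1/10)$. The algorithm has a *sample-path version* for (S), and a *relaxed version* for (P) and (E).

**Learning Phase.** Let $m=B^{1/4}$ and $\mu_j=TB^{-3/2}(1+\eta)^{-j}$. For $j=0,1,\dots$, use price $\mu_j$ for $\lceil m(1+\mu_j)\rceil$ slots, and record the average surplus $\hat G_j$. Stop at the first index $J$ with $\mu_J\hat G_J\le2\eta$.

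**Decision Phase.** Renumber the remaining slots $1,\dots,n$.

If $J=0$, run the rule of Lemma 2 with $M_0=T/B^2$ and $\gamma=B^{-3/4}$. If the violation accumulated in this phase ever exceeds $B/2$, bid truthfully from then on.

If $J\ge1$, put
$$\mu=\mu_J,\qquad\sigma^2=\epsilon_\mu+\frac{9\eta}\mu,\qquad u=\frac B{\sigma\sqrt T}.$$
Take $(k,z)=(2,0)$, with one exception: when $u\ge\eta$, the relaxed version takes $k=1$ and the $z>0$ with $\mathbb P(Z>-z)=1/(1+\eta)$. Define
$$\Lambda=k(1+\eta)^3\mu,\qquad\Phi(y,V)=\Lambda\,\mathbb E(\sqrt VZ-y)^+,\qquad V_t=\sigma^2(n-t+\eta T),$$
$$Y_t=(1-2\eta)B-z\sqrt{V_n}+\sum_{s\le t}g_s,\qquad H_t=Y_t+z\sqrt{V_t}.$$
If $H_{t-1}<-\eta B/2$, slot $t$ is *blocked* and the bid is truthful. Otherwise let $\ell=-\Phi_y(Y_{t-1},V_t)$ and $h=\frac12\Phi_{yy}(Y_{t-1},V_t)$, both positive, and use the price
$$\lambda_t=\operatorname{median}\{\ell-(1-\epsilon_\mu)h,\ \mu,\ \ell+2h\}>0. \tag{2}$$

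The learning phase finds a price near which the surplus stops being significantly positive. By Lemma 1, this one number controls both the scale of the prices needed and the variance of the surplus. The variance bound in Lemma 1(c) has a term linear in the drift, and the correction in (2) cancels that term exactly. The analysis is in Appendix C.

## 7. Conclusions

Under the strict ROSC, the worst-case loss is the entire optimal value. An allowance of about one sixth of the largest slot value already halves this loss. Large sample-path allowances $B=o(\sqrt T)$ reduce it to $0.2024\ldots\,T/B$, asymptotically.

Two constants remain open. For a fixed $B>B_0$ with $\beta$ unknown, we do not know whether $\phi(B)$ is attained, or what the constant is under (E). For $1\ll B\ll\sqrt T$, we place the constant under (E) only between $0.022$ and $0.102$. Our algorithms also rely on truthful auctions and a known horizon.

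## References

[1] R. Vaze, A. Sinha. Online bidding algorithms with strict return on spend (ROS) constraint. arXiv:2502.05599, 2025.

[2] Z. Feng, S. Padmanabhan, D. Wang. Online bidding algorithms for return-on-spend constrained advertisers. WWW, 2023.

[3] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. Operations Research 71(1), 2023.

[4] M. Castiglioni, A. Celli, C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.

[5] S. Vijayan, Z. Feng, S. Padmanabhan, K. Shanmugam, A. Suggala, D. Wang. Online bidding under RoS constraints without knowing the value. WWW, 2025.

[6] E. F. Chiefari, F. E. Stradi, M. Castiglioni, A. Marchesi. Online resource allocation with general constraints. arXiv:2605.10519, 2026.

[7] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

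[8] A. Sinha, R. Vaze. Beyond $\widetilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. NeurIPS, 2025.

[9] E. F. Chiefari, F. E. Stradi, A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.

[10] A. Andoni, R. Panigrahy. A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359, 2013.

[11] W. Koolen. The Pareto regret frontier. NeurIPS, 2013.

[12] L. Greenstreet, N. Harvey, V. S. Portella. Efficient and optimal fixed-time regret with two experts. arXiv:2203.07577, 2022.

[13] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[14] L. Takács. Combinatorial Methods in the Theory of Stochastic Processes. Wiley, 1967.

[15] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14(3), 1982.

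## Appendix A. Proof of Theorem 3(i) and the Lower Bound in Theorem 3(ii)

Let every slot have value $1-\epsilon$. In **Input 1**, every slot is costly. In **Input 2**, a slot is free with probability $\epsilon$ and costly otherwise. Under Input 2, winning a slot costs $1-\epsilon$ on average, so $\mathsf{OPT}$ wins every slot.

Let $a_t$ be the probability that the algorithm bids at least $1$ in slot $t$ under Input 1. Condition (E) gives $\epsilon\sum_ta_t\le B$.

Under Input 2, the first $t$ slots are all costly with probability $(1-\epsilon)^t$. Given this event, slot $t$ is lost with probability $1-a_t$. The regret is therefore at least
$$\sum_{t=1}^T(1-\epsilon)^{t+1}(1-a_t)\ \ge\sum_{t=\lceil B/\epsilon\rceil+1}^T(1-\epsilon)^{t+1},$$
where the inequality holds because the weights decrease in $t$.

For $B=0$, letting $\epsilon\to0$ gives regret at least $T$. Truthful bidding satisfies (S) and has regret at most $T$, which proves (i).

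For $B>0$, take $\epsilon=c/T$. The last sum is then $(1+o(1))\,T(e^{-B}-e^{-c})/c$. Since $e^{-B}=(1+c)e^{-c}$, this equals $(1+o(1))Te^{-c}$. ∎

## Appendix B. Proofs of the Remaining Lower Bounds and of Theorem 6

Fix $\epsilon\in(0,1)$ and $0<q\le q_0:=\epsilon/(1+\epsilon)$. With probability $q$, a slot is free and has value $1$. Otherwise it is costly and has value $1-\epsilon$.

Let $C_t$ be the violation incurred by winning all of the first $t$ slots. Its increments are $-1$ or $\epsilon$. At $q=q_0$ they have mean $0$ and variance $\epsilon$.

Consider an algorithm with regret $R$, and let $K$ be the number of costly slots it loses. The benchmark can meet the ROSC by skipping $\mathbb EC_T/\epsilon$ costly slots in expectation. Therefore
$$\mathrm{CCV}(t)\ge C_t-\epsilon K\ \ \text{for all }t,\qquad R\ge\frac{1-\epsilon}\epsilon\,(\epsilon\,\mathbb EK-\mathbb EC_T). \tag{3}$$

### B.1 Conditions (S) and (P)

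Take $q=q_0$. Under (S), we have $\mathrm{CCV}(t)\le B$ almost surely for every $t$. Indeed, with positive probability all later slots are costly, and then the violation cannot decrease. So (3) gives
$$R\ge\frac{1-\epsilon}\epsilon\,\mathbb E\Big(\max_{t\le T}C_t-B\Big)^+. \tag{4}$$

For Proposition 4, take $\epsilon=y/T$. By the Poisson limit of Bernoulli trials, $\max_tC_t$ converges in law to $\sup_{t\le1}(yt-N_{yt})$. It is also at most $y$. Thus (1) and (4) give $R\ge(I(y,y)-o(1))T$. Only one input was used, so this holds even if $\beta$ is known.

For Theorem 5, pass to a subsequence along which $B/\sqrt T\to b$. Fix $u>b$ and take $\epsilon=B^2/(u^2T)$. The increments of $C$ are bounded by $1$, and $\sqrt{\epsilon T}=B/u\to\infty$. The invariance principle for triangular arrays and the reflection principle give
$$C_T/\sqrt{\epsilon T}\Rightarrow Z,\qquad \max_tC_t/\sqrt{\epsilon T}\Rightarrow|Z|.$$
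By Fatou's lemma, (4) becomes
$$R\ge\Big(2\Big(1-\frac{b^2}{u^2}\Big)\psi(u)-o(1)\Big)\frac TB .$$

Under (P), we have $\epsilon K\ge(C_T-B)^+$ outside an event of probability at most $1/B$. By Cauchy–Schwarz,
$$\epsilon\,\mathbb EK\ge\mathbb E(C_T-B)^+-\sqrt{\epsilon T/B}.$$
This gives the same bound without the factor $2$. In both cases, maximize over $u$.

### B.2 Condition (E)

For $y\ge0$, let $s=y(1+\epsilon)/\sqrt{\epsilon T}$, and define $q$ by $q/(1-q)=\epsilon e^{-s}$. Under this input, put
$$U(y)=\frac{\epsilon\,\mathbb EK}{\sqrt{\epsilon T}},\qquad D(y)=\frac{\mathbb EC_T}{\sqrt{\epsilon T}}=\sqrt{\epsilon T}\,\frac{1-e^{-s}}{1+\epsilon e^{-s}}=y(1+O(s)).$$
Let $u=B/\sqrt{\epsilon T}$ and $\varrho=\epsilon R/\big((1-\epsilon)\sqrt{\epsilon T}\big)$. Then (3) and (E) give
$$D(y)-u\le U(y)\le D(y)+\varrho. \tag{5}$$

Given the sequence of slot types, the law of $K$ does not depend on $q$. Hence
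$$U(y)=(1+\epsilon e^{-s})^{-T}\sum_{j=0}^Tc_je^{-js}$$
for some constants $c_j\ge0$. The sum is log-convex. The second derivative of $T\ln(1+\epsilon e^{-s})$ with respect to $y$ is $q(1-q)/(q_0(1-q_0))$, which is at most $1$ because $q\le q_0<1/2$.

So $\ln U(y)+y^2/2$ is convex, unless $U\equiv0$. Since $U(0)\le\varrho$, for $0<y_1<y_2$ with $U(y_1)>0$ we get
$$\ln\varrho\ge\frac{y_2\ln U(y_1)-y_1\ln U(y_2)}{y_2-y_1}-\frac{y_1y_2}2. \tag{6}$$

For Theorem 5, choose $u$ and $\epsilon$ as in B.1, and take $y_1=u+\frac12$ and $y_2=2y_1$. Then $s\to0$, and (5) and (6) give
$$\varrho\,(2y_1+\varrho+o(1))\ge\big(\tfrac14-o(1)\big)e^{-y_1^2}.$$
So $\varrho$ is bounded away from zero, and $R=(1-\epsilon)u\varrho\,T/B=\Omega(T/B)$. If $b=0$, take $u=1/2$. Then $\varrho\ge\sqrt{1+1/(4e)}-1-o(1)$, which gives $R\ge0.022\,T/B$ eventually. ∎

### B.3 Proof of Theorem 6

For the lower bound, fix $\epsilon,\eta\in(0,1)$, and take $y_1=(1+\eta)u$ and $y_2=(1+2\eta)u$ in B.2. Now $u\to\infty$ and $s=O(B/T)\to0$. By (5), eventually $U(y_1)\ge1$. Also $U(y_2)\le\sqrt T$, since $K\le T$. So (6) gives
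$$\ln R\ge-(1+\eta)(1+2\eta)\frac{B^2}{2\epsilon T}-O(\ln T).$$
Let $\eta\to0$ and $\epsilon\to1$.

For the upper bound, apply Lemma 2 with
$$\gamma=\frac BT,\qquad A=\gamma B-\frac{\gamma^2T}{2(1-\gamma)}\sim\frac{B^2}{2T},\qquad M_0=\frac T{e^A-1}.$$
Since $g_t^2\le1$, we get $\mathrm{CCV}(T)\le B$ on every path. The regret is at most $M_0$, and $\ln M_0\sim-B^2/(2T)$. ∎

## Appendix C. Proof of the Upper Bounds in Theorem 5

We analyse the algorithm of Section 6. Asymptotic notation refers to the given sequence $(T,B)$ with $\eta$ fixed. It may depend on $\eta$, but it is uniform in $\mathcal D$. Note that $\mu_0\to\infty$.

### C.1 The learning phase

Since $\hat G_j\le1$, the phase stops at the latest when $\mu_j\le2\eta$. So $\mu_J\ge\eta$, and the phase lasts $O(m\mu_0)=o(T/B)$ slots.

Every test before the last has positive total surplus. By Lemma 1(a), the last test adds at most $m+1$ to the violation.

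**Lemma 7.** With probability $1-e^{-\Omega(m)}$, we have $\mu_JG(\mu_J)\le3\eta$ and, if $J\ge1$, also $\mu_{J-1}G(\mu_{J-1})\ge\eta$.

**Proof.** Let $a_j=\mu_jG(\mu_j)$. By Lemma 1(c), $g^{\mu_j}$ has variance at most $(1+a_j^+)/\mu_j$. Test $j$ uses at least $m\mu_j$ samples, so Bernstein's inequality gives
$$\mathbb P\big(|\mu_j\hat G_j-a_j|\ge d\big)\le2\exp\Big(-\frac{md^2}{2(1+a_j^++d)}\Big).$$

By monotonicity of $G$, we have $a_{j-1}\ge(1+\eta)a_j$. The indices with $a_j>3\eta$ therefore form an initial segment. Taking $d=a_j/3$, the probability of stopping at such an index is $e^{-\Omega(ma_j)}$. These probabilities sum to $e^{-\Omega(m)}$, because $a_j$ grows geometrically as $j$ decreases.

The indices with $a_j<\eta$ form a final segment. Taking $d=\eta$, the phase continues past the first of them with probability $e^{-\Omega(m)}$. ∎

Call the learning phase *correct* if the conclusion of Lemma 7 holds. Incorrect runs contribute $Te^{-\Omega(m)}=o(T/B)$ to the regret. We now condition on the outcome of the learning phase.

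### C.2 The case $J=0$

The total violation is always at most $m+2+B/2\le B-1$.

If learning is correct, then $\beta\le G(\mu_0)+\epsilon_{\mu_0}\le2B^{3/2}/T$. By the Chernoff bound, $\sum_tg_t^\infty\le4B^{3/2}$ except with probability $e^{-\Omega(B^{3/2})}$. On that event, counting violation from the start of the decision phase,
$$\sum_{s\le t}g_s^2\le\sum_{s\le t}|g_s|=2\sum_{s\le t}g_s^++\mathrm{CCV}(t)\le8B^{3/2}+\mathrm{CCV}(t).$$
Lemma 2 then gives $\mathrm{CCV}(t)\le O(B^{3/4}\ln B)$ for all $t$, so the switch to truthful bidding never occurs. The regret is at most $T/B^2+Te^{-\Omega(B^{3/2})}=o(T/B)$.

### C.3 The case $J\ge1$

We always have
$$\sigma^2\le\min\{10,\,2/\mu\},\qquad V_n=\eta\sigma^2T=\Omega(B^{3/2}),\qquad\Lambda=O(T/B^{3/2}).$$
Let $\mu'=(1+\eta)\mu$. If learning is correct, then also
$$\epsilon_\mu+3G(\mu)^+\le\sigma^2,\qquad\beta\le\sigma^2,\qquad G(\mu')\ge\eta\sigma^2/3. \tag{7}$$

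The potential $\Phi$ is non-negative, decreasing in $y$ and increasing in $V$. Differentiation gives $-\Phi_y=\Lambda\,\mathbb P(\sqrt VZ>y)$ and
$$\Phi_V=\tfrac12\Phi_{yy},\qquad\Phi_{yy}\le\Lambda V^{-1/2},\qquad|\Phi_{yyy}|\le\Lambda V^{-1},\qquad|\Phi_{VV}|\le\Lambda V^{-3/2}. \tag{8}$$

**Step 1: blocked slots are rare.** Suppose learning is correct. We use an exponential drift argument in the style of [15].

If $H_{t-1}\le0$, then $Y_{t-1}\le-z\sqrt{V_t}$, so $\ell\ge(1+\eta)^2\mu$. By (8), $h=o(\mu)$. Hence the price in slot $t$ is at least $\mu'$, whether or not the slot is blocked. It follows that
$$H_t-H_{t-1}\ge\xi_t:=g_t^{\mu'}-z\sigma^2/\sqrt{V_n}.$$
By (7) and Lemma 1(a), for large $B$ we have $\mathbb E\xi_t\ge\eta\sigma^2/4$, $\ \mathbb E|\xi_t|\le3\sigma^2$ and $|\xi_t|\le2$. With $\gamma=\eta/48$, the bound $e^a\le1+a+a^2$ for $|a|\le1$ gives
$$\mathbb Ee^{-\gamma\xi_t}\le1-\gamma\eta\sigma^2/8.$$

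Let $f_t=\max\{1,e^{-\gamma(H_t+2)}\}$. If $H_{t-1}\le0$, then $f_t\le f_{t-1}e^{-\gamma\xi_t}+\gamma|\xi_t|$. If $H_{t-1}>0$, then $H_t\ge-2$, so $f_t=f_{t-1}=1$. In both cases,
$$\mathbb E[f_t\mid\text{past}]\le(1-\gamma\eta\sigma^2/8)f_{t-1}+3\gamma\sigma^2.$$
Since $f_0=1$, induction gives $\mathbb Ef_t\le24/\eta$. By Markov's inequality,
$$\mathbb P(H_t<-\eta B/2)\le e^{-\Omega(B)}\quad\text{for every }t\le n. \tag{9}$$

**Step 2: violation.** The process $Y$ decreases only in unblocked slots, and then by at most $1$. So, whether or not learning is correct,
$$H_n\ge Y_n\ge-\eta B/2-1-z\sqrt{V_0}.$$
Also $H_n=(1-2\eta)B+\sum_{t\le n}g_t$. Including the learning phase,
$$\mathrm{CCV}(T)\le m+1+(1-2\eta)B-H_n.$$

If $k=2$, then $z=0$, and $\mathrm{CCV}(T)\le B-1$ always. Thus the sample-path version satisfies (S).

If $k=1$, then $u\ge\eta$, so $\sqrt{V_0}=O(B)$ and $\mathrm{CCV}(T)\le O(B)$ always. By Lemma 7 and (9), the relaxed version has $\mathrm{CCV}(T)\le B-1$ except with probability $e^{-\Omega(m)}$. So for large $B$ it satisfies both (P) and (E).

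**Step 3: the potential pays for the regret.** Suppose learning is correct and slot $t$ is not blocked. By (2), $\lambda_t=\ell-\chi h$ for some $\chi\in[-2,1-\epsilon_\mu]$. Here $\chi=1-\epsilon_\mu$ if $\lambda_t>\mu$, and $\chi=-2$ if $\lambda_t<\mu$. If $\lambda_t=\mu$, both bounds of Lemma 1(c) apply, and so does any convex combination of them. In all cases, (7) gives
$$\mathbb E[g_t^2\mid\text{past}]\le\sigma^2+\chi G(\lambda_t).$$

Expand $\Phi$ around $(Y_{t-1},V_t)$, and use (8) and Lemma 1(b). This gives
$$
\begin{aligned}
&\mathbb E\big[\rho-w_t+\Phi(Y_t,V_t)-\Phi(Y_{t-1},V_{t-1})\mid\text{past}\big]\\
&\qquad\le\lambda_tG(\lambda_t)-\ell G(\lambda_t)+h\big(\sigma^2+\chi G(\lambda_t)\big)-h\sigma^2+e_t=e_t,
\end{aligned}
$$
where
$$e_t=\Lambda V_n^{-1}\,\mathbb E\big[|g_t|\mid\text{past}\big]+\Lambda\sigma^4V_n^{-3/2}.$$
In a blocked slot, the regret is at most $1$, and the potential does not increase because $g_t\ge0$.

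By Step 2 and (7),
$$\mathbb E\sum_t|g_t|=2\,\mathbb E\sum_tg_t^+-\mathbb E\sum_tg_t\le2\sigma^2T+O(B)=O(V_n).$$
Hence $\mathbb E\sum_te_t=O(\Lambda)=o(T/B)$. Summing over slots, and using (9) and $\Phi\ge0$, the regret of the decision phase is at most $\Phi(Y_0,V_0)+o(T/B)$.

**Step 4: the initial potential.** Since $V_0\le(1+\eta)\sigma^2T$,
$$\frac BT\,\Phi(Y_0,V_0)\le k(1+\eta)^3\,\mu\sigma^2\cdot u\,\mathbb E\big(\sqrt{1+\eta}\,Z+z\sqrt\eta-(1-2\eta)u\big)^+.$$
As $\eta\to0$, we have $z\sqrt\eta\to0$. So the factor after the dot converges to $\psi(u)$. The convergence is uniform in $u\ge0$, by the Gaussian tail bound.

Next, $\mu\sigma^2=1-\epsilon_\mu+9\eta$. If $\mu\ge\sqrt\eta$, then $1-\epsilon_\mu\le1-\sigma^2+9\sqrt\eta$. Otherwise $1-\epsilon_\mu\le\sqrt\eta$. With $b=B/\sqrt T$, we have $\sigma^2=b^2/u^2$, and so
$$\frac BT\,\Phi(Y_0,V_0)\le k\Big(1-\frac{b^2}{u^2}\Big)^+\psi(u)+\omega(\eta),$$
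where $\omega$ depends only on $\eta$ and tends to $0$ with it.

For the sample-path version, this is at most $2\kappa(b)+\omega(\eta)$. For the relaxed version, either $k=1$, or else $u<\eta$ and $2\psi(u)\le\eta$. The bound is then at most $\kappa(b)+\eta+\omega(\eta)$.

Since $b$ is bounded, $\kappa(b)$ is bounded away from zero. Letting $\eta\to0$ completes the proof. ∎

## Appendix D. Proofs of the Upper Bounds in Theorem 3(ii) and Proposition 4

Let $r=e^{-c}$ for Theorem 3, and $r=\phi(B)>0$ for Proposition 4. By coupling, $I(S,y)$ is non-decreasing in $y$. It is also $1$-Lipschitz in $S$, since raising the rate by $\delta$ adds an input with probability at most $\delta$.

### D.1 One spending rate suffices

**Lemma 8.** Let $0<B\le B_0$ and $r=e^{-c}$. For every continuous concave $F:[0,L]\to[0,1]$, there is a $y\in[0,L]$ such that
$$F(S)-F(y)\big(1-I(S,y)\big)\le r\qquad\text{for all }S\in[0,L].$$

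**Proof.** Since $B\le B_0$, we have $c\le\ln2<1$ and $r\ge1/2$. Put $\pi(s)=\max\{e^{-s},r\}$, and define
$$\bar I(S,y)=\frac1y\int_B^y\pi(s)^{S/y}\,ds\quad\text{for }y>B,\qquad\bar I(S,y)=0\quad\text{for }y\le B.$$
The store is not empty before time $B/y$. If it is empty at time $t$, it received no input in the preceding $\min\{t,c/y\}$ units of time. Hence $I\le\bar I$, and it suffices to prove the claim for $\bar I$.

The function $\bar I$ is continuous, and convex in $S$. The definition of $c$ gives $\int_B^c(e^{-s}-r)\,ds=rB$, and therefore
$$\bar I(y,y)\le r. \tag{10}$$

Say that $S$ *defeats* $y$ if $F(S)>r+F(y)(1-\bar I(S,y))$. By (10), no point defeats itself. Suppose every $y$ is defeated. The points defeated from above form a relatively open set containing $0$. Those defeated from below form a relatively open set containing $L$. Since $[0,L]$ is connected, the two sets meet. So some $y$ is defeated by both $S_1$ and $S_2$, with $S_1<y<S_2$.

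Let $\theta=1-y/S_2$, $\ I_0=\bar I(0,y)$ and $I_2=\bar I(S_2,y)$. Average the two defeat inequalities with the weights that express $y$ as a mean of $S_1$ and $S_2$. The function $F$ is concave, and the chord of $\bar I(\cdot,y)$ over $[S_1,S_2]$ lies below its chord over $[0,S_2]$. We obtain
$$F(y)\big(\theta I_0+(1-\theta)I_2\big)>r.$$
In particular $y>B$. Since $F(S_2)\le1$, we also have $F(y)(1-I_2)<1-r$. Eliminating $F(y)$, and writing $a=(1-r)\theta$, gives
$$aI_0+(1-a)I_2>r. \tag{11}$$

On the other hand, Bernoulli's inequality applied to $(1/\pi)^{1/(1-\theta)}$ gives
$$1-\pi^{1/(1-\theta)}\ge\frac{1-\pi}{1-\theta\pi}.$$
Because $\pi\ge r\ge1-r$, we have $1-a\ge1-\theta\pi$. Thus $a+(1-a)\pi^{1/(1-\theta)}\le\pi$ pointwise. Integrating over $[B,y]$, the left side of (11) is at most $\bar I(y,y)$. This contradicts (10). ∎

### D.2 The algorithm and its analysis

By Theorem 5, there is a constant $B_1\ge1$ with $\mathcal R_S(n,B_1)<rn$ for all large $n$. Otherwise there would be a sequence of failures with $B_1\to\infty$ and $n\ge B_1^3$, contradicting that theorem.

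Fix a small $\eta>0$. Put $S=\beta T$ and $\bar S=2B_1/\eta^2$. Below, $O(\eta)$ hides only absolute constants, and $o(1)$ is uniform in $\mathcal D$.

**Step 1: screening.** As in [2], first build up a surplus: bid truthfully for $\lceil\eta T\rceil$ slots. If the surplus is then at least $B_1$, use an algorithm with sample-path allowance $B_1$ for the remaining slots. This branch has no violation, and regret at most $(r+O(\eta))T$.

If $S>\bar S$, this branch is taken with probability at least $1-4\eta$. This follows from Chebyshev's inequality, since the variance of the surplus is at most its mean.

It remains to describe the other branch. It must satisfy (S) on every input, but we need to bound its regret only when $S\le\bar S$.

**Step 2: learning what spending buys.** Let $\nu_j=T^2(1+\eta)^{-j}$ for $0\le j\le J$, where $J=O(\ln T)$ is the first index with $\nu_J\le\eta T/\bar S$. Call $g^\infty-g^{\nu_j}$ the *cost* of price $\nu_j$. By Lemma 1(a), it lies in $[0,\bar\epsilon]$, where $\bar\epsilon=1/\nu_J=O(1/T)$. Its mean is $y_j/T$, where $y_j=S-TG(\nu_j)$.

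Use each of these prices, and the price $\infty$, for $\lceil\sqrt T\rceil$ slots. On every input, this takes $o(T)$ slots and adds at most $o(1)$ to the violation.

Estimate $W(\nu_j)$ by its sample mean $\hat W_j$. With $A=T^{-7/8}$, estimate $y_j$ by $T$ times the difference between the sample means of $\min\{g^\infty,A\}$ and $\min\{g^{\nu_j},A\}$. For $S\le\bar S$, the bias is at most
$$T\bar\epsilon\,\mathbb P(g^\infty>A)\le T\bar\epsilon\beta/A=O(T^{-1/8}).$$
The standard deviation is $O(TA/T^{1/4})=O(T^{-1/8})$.

Let $\hat y_j$ be the positive part of the sum of this estimate and $\eta$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
$$|\hat W_j-W(\nu_j)|\le\eta\quad\text{and}\quad y_j\le\hat y_j\le y_j+2\eta\qquad\text{for all }j.$$
For the regret bound, assume this event. Define
$$F(y)=\max\Big\{\sum_j\alpha_j\hat W_j:\ \alpha\ge0,\ \sum_j\alpha_j\le1,\ \sum_j\alpha_j\hat y_j\le y\Big\}.$$
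This function is continuous, concave and non-decreasing, with values in $[0,1]$.

With $S'=S+3\eta$, we claim that
$$\rho\le F(S')+2\eta. \tag{12}$$
There are three cases, each using Lemma 1(b).

- If $G(\nu_0)<0$, then $\rho\le W(\nu_0)$, and $y_0\le1/T\le\eta$.
- If $G(\nu_J)\ge0$, then $y_J\le S$, and $\rho\le W(\nu_J)+\nu_J\beta\le W(\nu_J)+\eta$.
- Otherwise $G(\nu_j)\ge0>G(\nu_{j+1})$ for some $j$. The mixture of these two prices with zero mean surplus has mean cost $S/T$. Its mean value is at least $\rho-(\nu_j-\nu_{j+1})|G(\nu_{j+1})|$. This is at least $\rho-\eta$, since $|G(\nu_{j+1})|\le1/\nu_{j+1}$.

In each case the price or mixture is feasible for $F(S')$, which proves (12).

**Step 3: spending at a fixed rate.** For Theorem 3, take $y$ from Lemma 8 with $L=\bar S+3\eta$. This requires no knowledge of $S$. For Proposition 4, where $S$ is known, take $y=S'$. In both cases,
$$F(S')-F(y)\big(1-I(S',y)\big)\le r. \tag{13}$$

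In each remaining slot, draw a price from the mixture attaining $F(y)$, putting any leftover probability on $\infty$. If the unused allowance $B-\mathrm{CCV}$ is at least $\bar\epsilon$, use the drawn price. Otherwise call the slot *blocked* and bid truthfully. For large $T$, this satisfies (S) on every input.

We claim that the expected number of blocked slots is at most $(I(S,y)+o(1))T$. Number the slots of this step from $1$. Let $d_t\in[0,\bar\epsilon]$ be the cost of the price drawn in slot $t$, whether or not it is used. These costs are i.i.d. with mean $y'/T$, for some $y'\le y$. By Doob's inequality,
$$\mathbb E\max_t\Big|\sum_{s\le t}(d_s-y'/T)\Big|=O(T^{-1/2}).$$
The initial unused allowance is at least $B-o(1)$. So if $y'\le B/2$, then with probability $1-o(1)$ no slot is blocked.

Suppose instead that $y'>B/2$. Let $\Delta$ be the sum of $d_t$ over blocked slots. Considering the unused allowance just before the last blocked slot gives
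$$\Delta\le\Big(\max_t\sum_{s\le t}(d_s-g_s^\infty)-B\Big)^++o(1).$$
Replacing each $d_s$ by $y'/T$ changes the expectation of the right side by $o(1)$. The resulting expression is convex in each $g_s^\infty$.

A variable in $[0,1]$ with mean $\beta$ is dominated in convex order by a Bernoulli variable with mean $\beta$, and hence by a Poisson variable with mean $\beta$. Making this replacement one slot at a time and using (1), we get
$$\mathbb E\Delta\le y'I(S,y')+o(1)\le y'I(S,y)+o(1).$$
Whether slot $t$ is blocked is determined by the past. So $\mathbb E\Delta$ equals $y'/T$ times the expected number of blocked slots. Dividing by $y'/T$ proves the claim.

Each unblocked slot yields expected value at least $F(y)-\eta$. Combining the claim with (12), (13) and the Lipschitz property of $I$, the regret is at most $(r+O(\eta)+o(1))T$. Letting $\eta\to0$ completes both proofs. ∎
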